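\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}

\begin{document}

\begin{center}
\Large\bf Ballisticity and stationary tails for one-dimensional random walks with power-law jumps in an i.i.d.\ environment
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\begin{minipage}[c]{12cm}
\begin{center}\textbf{Abstract}\end{center}

We study random walks on $\Z$ in an i.i.d.\ environment in which a jump of size $k$ has probability comparable to $|k|^{-1-\alpha}$, with $\alpha>1$. We prove that directional transience implies nonzero speed, and implies an annealed central limit theorem if $\alpha>2$. Thus Solomon's regime of directional transience with zero speed does not occur, whatever the strength of the disorder. For these environments this answers a question of Comets and Popov. The walk reflected at the origin is shown to be positive recurrent exactly when the free walk has negative speed, and we find the exact tail asymptotic of its stationary distribution. The positive recurrent laws form an open set, and the speed tends to zero at its boundary.

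\medskip
\textbf{Keywords:}\quad random walk in random environment, unbounded jumps, ballisticity, positive recurrence, stationary distribution, tail asymptotic.\\
\textbf{Mathematics Subject Classification}: Primary 60K37; Secondary 60J10
\end{minipage}
\end{center}

\section{Introduction and Main Results}

\subsection{The background and motivation}

Let $\omega=(\omega_x)_{x\in\Z}$ be an i.i.d.\ sequence of probability vectors on $\Z$, with law $\PP$. Given $\omega$, let $\{X_n\}_{n\ge0}$ be the Markov chain that jumps from $x$ to $x+k$ with probability $\omega_x(k)$. We write $P_x,E_x$ for its law and expectation when it starts from $x$, and $\bP=\EE P_0$ for the annealed law. The \emph{reflecting walk} $\{Y_n\}_{n\geq 0}$ on $\Z^+=\{0,1,2,\ldots\}$ jumps from $x$ to $\max(x+k,0)$ with probability $\omega_x(k)$.

Suppose first that the jump law is state independent, with mean $v$, and that the walks are irreducible. Then the sign of $v$ decides everything. If $v<0$, then $X$ goes to $-\infty$ at linear speed and $Y$ is positive recurrent. If $v=0$, then $X$ oscillates and $Y$ is null recurrent. Hong and Zhou \cite{HZ} denote these two areas by $D$ and $L$. For state-dependent walks with left jumps of size one and right jumps of size at most $R$, they computed the stationary measure from the branching structure of the crossings of a level \cite{HW}, and studied its tail when the jump law approaches $L$ from $D$. For asymptotically zero drift there is now an extensive theory \cite{DKW}.

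In a random environment, direction and speed come apart. For the nearest neighbour walk put $\rho=\omega_0(-1)/\omega_0(1)$. Solomon \cite{So} proved that if $\EE\log\rho<0\le\log\EE\rho$, then $X_n\to+\infty$ but $X_n/n\to0$. Even with positive speed, the fluctuations can be non-Gaussian \cite{KKS}. The theory has been extended to bounded jumps \cite{Key,BG,Br,HW} by means of products of random matrices, whose size is set by the range of the jumps.

Much less is known for non-reversible walks with unbounded jumps. Andjel \cite{An} proved a zero--one law under exponential tails. Comets and Popov \cite{CP} obtained positive speed in elliptic ergodic environments with polynomial tails. They assume a deterministic summable bound on the Green function to the left of the starting point (their Condition D). This fails in every i.i.d.\ environment whose local drift points to the left with positive probability, and they pose the problem of weakening it. Wang \cite{Wa} proved a law of large numbers assuming that the annealed mean of a first passage time is finite.

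In this paper we show that, for i.i.d.\ environments with power-law jumps, Condition D can be replaced by directional transience alone. The picture of the state-independent walk is then restored. The corresponding implication on $\Z^d$, $d\ge2$, is the question behind the ballisticity conditions of \cite{Sz02,BDR}, and we borrow from that work the general plan of a finite-size criterion followed by renormalization. Here the renormalization acts on a set of points that we call gates, and it can be started from the ergodic theorem, with no rate of decay. Its main step is a system of linear inequalities for mean numbers of crossings, which takes the place of the exact recursion in \cite{HW,HZ}.

\subsection{Main results}

Fix $\alpha>1$ and positive constants $c_0,C_0,C_1$. We use the following conditions, each required to hold $\PP$-almost surely:
\begin{align}
&\sum_{|k|\ge d}\omega_0(k)\le C_0d^{-\alpha}\quad\text{for } d\ge1, \tag{U}\\
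&\omega_0(k)\ge c_0k^{-1-\alpha}\quad\text{for } k\ge1, \tag{E}\\
&c_0|k|^{-1-\alpha}\le\omega_0(k)\le C_1|k|^{-1-\alpha}\quad\text{for } k\ne0. \tag{P}
\end{align}
Condition (U) is the tail condition of \cite{CP}. Condition (P) implies (U), (E) and the mirror image of (E). Let $G_x=\sum_{n\ge0}P_x(X_n=x)$.

\subsubsection{\it Directional transience implies positive speed}

\begin{theorem}\label{t1}
Assume (U) and (E), and suppose that $\bP(\inf_nX_n>-\infty)>0$. Then:

(i) there is a constant $v>0$ such that $X_n/n\to v$, $\bP$-almost surely;

(ii) $\EE G_0^p<\infty$ for every $p<\infty$;

(iii) if $\alpha>2$, then under $\bP$, $(X_n-vn)/\sqrt n$ converges in law to a nondegenerate centred Gaussian variable.
\end{theorem}

\noindent{\bf Remark}~ No lower bound is imposed on the left jumps, so the theorem applies to $(1,\infty)$-walks satisfying (U) and (E). Condition (E) cannot be dropped, by Solomon's example. On the other hand, $c_0$ may be arbitrarily small and $\alpha$ arbitrarily large.

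\subsubsection{\it Positive recurrence and the tail of the stationary distribution}

\begin{theorem}\label{t2}
Assume (P). Then exactly one of the following cases occurs, and its assertions hold almost surely.

(a) $X_n/n\to v$ for a constant $v<0$, and $Y$ is positive recurrent. Its stationary distribution $\pi=\pi^\omega$ satisfies
\begin{equation}\label{tail}
\pi[n,\infty)\sim\frac1{|v|}\sum_{x\ge0}\pi(x)\sum_{k>n}(k-n)\,\omega_x(k)\asymp n^{1-\alpha},\qquad n\to\infty .
\end{equation}

(b) $\liminf X_n=-\infty$, $\limsup X_n=+\infty$, and $Y$ is null recurrent.

(c) $X_n/n\to v$ for a constant $v>0$, and $Y$ is transient.
\end{theorem}

\noindent{\bf Remark}~ For a state-independent walk, \eqref{tail} is Veraverbeke's formula \cite{Ve}. If $\omega_0(k)\sim ck^{-1-\alpha}$ as $k\to+\infty$ with a non-random $c$, it reads $\pi[n,\infty)\sim cn^{1-\alpha}/(\alpha(\alpha-1)|v|)$.

\medskip
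Consider finally all laws of $\omega_0$ that satisfy (P) with the given constants. They live on a compact subset of $\ell^1(\Z)$, and we give them the weak topology. Let $D$, $L$ and $D'$ be the sets of laws in cases (a), (b) and (c).

\begin{corollary}\label{c1}
The sets $D$ and $D'$ are open. If $\nu_j\in D$ and $\nu_j\to\nu\notin D$, then $\nu\in L$ and $v(\nu_j)\to0$.
\end{corollary}

\noindent{\bf Remark}~ We do not give a closed formula that decides which case occurs. The proof gives a necessary and sufficient condition for positive speed in terms of a finite interval; see \eqref{crit}.

\medskip
Theorem \ref{t1} is proved in Section \ref{s2}. Theorem \ref{t2} and Corollary \ref{c1} are proved in Section \ref{s3}.

\section{Proof of Theorem \ref{t1}}\label{s2}

Throughout this section (U) and (E) hold. Intervals are intervals of integers. Let
\[
\sigma_z^-=\inf\{t\ge0:X_t<z\},\qquad \sigma_r^+=\inf\{t\ge0:X_t\ge r\},\qquad\sigma^+_\infty=\infty,
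\]
and let $\tau_I$ be the exit time from $I$. For $z<r<\infty$ put
\[
q(z,r)=\inf_{y\ge z}P_y(\sigma_r^+<\sigma_z^-),\qquad q(z,\infty)=\inf_{y\ge z}P_y(\sigma_z^-=\infty).
\]
The number $q(z,r)$ depends only on the environment in $[z,r)$. Since the walk leaves every finite interval, $q(z,r)\downarrow q(z,\infty)$ as $r\to\infty$. For $r\le\infty$ we call $z$ an \emph{$(a,r)$-gate} if $q(z,r)\ge a$.

Given a set $A$, call the step from $X_t$ to $X_{t+1}$ a \emph{passage} if $X_{t+1}<z\le\min_{s\le t}X_s$ for some $z\in A$.

\begin{lemma}\label{l1}
The following hold for every starting point, with $C=C(\alpha,c_0)$.

(i) The mean time spent in $[r-d,r)$ before $\sigma_r^+$ is at most $Cd^\alpha$. In particular, $E_y\tau_I\le C|I|^\alpha$.

(ii) If $z$ is an $(a,r)$-gate, the mean time spent in $[z-d,z)$ before $\sigma_r^+$ is at most $Cd^\alpha/a$.

(iii) If $A$ consists of $(a,r)$-gates, the probability of at least $n$ passages before $\sigma^+_r$ is at most $(1-a)^n$.
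\end{lemma}

\begin{proof}
By (E), each step goes at least $d$ to the right with probability at least $cd^{-\alpha}$. Hence each visit to the interval is the last one before $\sigma_r^+$ with conditional probability at least $cd^{-\alpha}$ in (i), and at least $acd^{-\alpha}$ in (ii).

At time $0$, and just after a passage, the walk is at its running minimum. To make another passage it must go below the largest point of $A$ not exceeding its position. This gives (iii).
\end{proof}

We next recall the renewal structure of Sznitman and Zerner. A time $t\ge1$ is a \emph{regeneration time} if $X_s<X_t\le X_u$ for all $s<t\le u$. Put $\beta=\bP(\sigma_0^-=\infty)$.

\begin{proposition}[\cite{SZ}]\label{p1}
Suppose that $X_n\to+\infty$, $\bP$-a.s. Then $\beta>0$, and there are infinitely many regeneration times $T_1<T_2<\cdots$. Under $\bP$ the pairs $(X_{T_{j+1}}-X_{T_j},T_{j+1}-T_j)$, $j\ge1$, are i.i.d. Their law is that of $(X_{T_1},T_1)$ under $\bP(\,\cdot\mid\sigma_0^-=\infty)$.
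\end{proposition}

This is stated in \cite{SZ} for nearest neighbour walks, but the proof does not use the range of the jumps. It rests on the fact that, at a strict record time $t$, the environment in $[X_t,\infty)$ is independent of the past of the walk.

The main work is the following proposition, whose proof occupies the rest of the section. Let $\Gamma_a=\min\{z\ge0:q(z,\infty)\ge a\}$.

\begin{proposition}\label{p2}
If $\bP(\inf_nX_n>-\infty)>0$, then there is $a>0$ such that $\EE\Gamma_a^p<\infty$ for all $p<\infty$.
\end{proposition}

\noindent{\it Proof of Theorem \ref{t1}.}
In this proof a gate is an $(a,\infty)$-gate, with $a$ from Proposition \ref{p2}. Lemma \ref{l1}(ii) gives $G_{-1}\le C(1+\Gamma_a)^\alpha$, which proves (ii). The set of gates is unbounded below, by ergodicity, so Lemma \ref{l1}(iii) gives $\inf X_n>-\infty$ a.s. Each site is visited finitely often. Hence $X_n\to+\infty$ a.s., and Proposition \ref{p1} applies. Let $(W,T)$ have the law of the pairs in that proposition. We shall show that $W$ and $T$ have finite moments of all orders $p<\alpha$.

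The mean number of visits to $y$, from any starting point, is at most $G_y$. So for $x\ge1$,
\begin{equation}\label{over}
\bP(X_{\sigma_x^+}\ge x+R)\le C\sum_{y<x}(\EE G_y)(x+R-y)^{-\alpha}\le CR^{1-\alpha}.
\end{equation}
We also have
\begin{equation}\label{back}
\bP(\sigma_R^+<\sigma_0^-<\infty)\le R^{1-\alpha+o(1)} .
\end{equation}
Indeed, take $\ell=\lceil R^{1-\varepsilon}\rceil$. The mean number of left steps longer than $\ell$ from $[0,\infty)$ into $(-\infty,R)$ is at most
\[
C\sum_{y\ge0}(\EE G_y)\max(\ell,y-R)^{-\alpha}\le CR\ell^{-\alpha}.
\]
Outside an event of probability at most $R\,\PP(\Gamma_a\ge\ell)$, each interval $[2i\ell,(2i+1)\ell)\subset[0,R)$ contains a gate. In that case a return from $[R,\infty)$ to $(-\infty,0)$ without such a step needs at least $\lfloor R/(2\ell)\rfloor$ passages. Lemma \ref{l1}(iii), applied from time $\sigma_R^+$, now gives \eqref{back}.

Fix $x\ge1$. For large $R$ let $J=\lceil\log^2R\rceil$ and $R'=\lfloor R/(2J)\rfloor$, and put $x_j=x+2jR'$ and $s_j=\sigma^+_{x_j}$. Let $F_j$ be the event that $X_{s_j}<x_j+R'$ and that, after $s_j$, the walk goes below $X_{s_j}$ before it reaches $[X_{s_j}+R',\infty)$. This event is decided by time $s_{j+1}$. Its annealed probability, given the path up to $s_j$, is at most $1-\beta$.

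If $F_j$ fails for some $j<J$, there are three possibilities. The overshoot at $s_j$ is at least $R'$; or the walk advances by $R'$ and later goes below $X_{s_j}$; or $s_j$ is a regeneration time with $X_{s_j}\in[x,x+R)$. By \eqref{over} and \eqref{back}, uniformly in $x\geq1$,
\[
\bP\big([x,x+R)\text{ contains no }X_{T_j}\big)\le(1-\beta)^J+J(R')^{1-\alpha+o(1)}=R^{1-\alpha+o(1)}.
\]
By the law of large numbers, the set of $x$ for which this event occurs has density $E(W-R)^+/EW$ if $EW<\infty$, and density $1$ otherwise. Therefore $EW<\infty$ and $E(W-R)^+\le R^{1-\alpha+o(1)}$. It follows that $P(W>R)\le R^{-\alpha+o(1)}$.

Under $P_0$ the number of visits to $y$ is dominated by a geometric variable with mean $G_y$. By (ii) and Minkowski's inequality, the time spent in $[0,R)$ has $L^p(\bP)$-norm at most $C_pR$, for every $p$. On $\{\sigma_0^-=\infty\}$, the time $T_1$ is the time spent in $[0,X_{T_1})$. Hence
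\[
P(T>R^{1+\varepsilon})\le P(W>R)+\beta^{-1}C_p^pR^{-\varepsilon p},
\]
and $T$ has all moments of order less than $\alpha$.

Since $X_{T_j}\le X_n<X_{T_{j+1}}$ for $T_j\le n<T_{j+1}$, part (i) follows with $v=EW/ET$. If $\alpha>2$, the central limit theorem for randomly stopped i.i.d.\ sums gives (iii), as in \cite{Sz00}, with variance $E(W-vT)^2/ET$. The variance is positive because, by (E), $P(W=k,T=1)>0$ for every $k\ge1$. \qed

\subsection{Existence of gates}

\begin{lemma}\label{l2}
If $\bP(\inf_nX_n>-\infty)>0$, then $q(0,\infty)>0$, $\PP$-a.s.
\end{lemma}

\begin{proof}
Let $Z_x=P_x(\sigma_x^-=\infty)$. A path that is bounded below attains its minimum. So by the Markov property and stationarity, $\PP(Z_0\ge b)=2\delta>0$ for some $b>0$. Put $\mathcal Z=\{x\ge0:Z_x\ge b\}$. By the ergodic theorem there is a.s.\ an integer $d_0(\omega)\geq1$ such that $|\mathcal Z\cap(d,2d]|\ge\delta d$ for all $d\ge d_0$.

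Let $y\ge0$ and take $d=d_0(y+1)$. By (E), the walk steps from $y$ into $\mathcal Z$ with probability at least $c(\omega)(y+1)^{-\alpha}$. By (U), it steps into $(-\infty,0)$ with probability at most $C_0(y+1)^{-\alpha}$. The first probability is thus at least $\kappa$ times the second, where $\kappa=\kappa(\omega)>0$ does not depend on $y$.

Let $\zeta$ be the first time $t\ge1$ with $X_t\in\mathcal Z\cup(-\infty,0)$. Summing over the last step gives $P_y(\zeta<\infty,X_\zeta<0)\le1/(1+\kappa)$. Hence $P_y(\sigma_0^-=\infty)\ge b\kappa/(1+\kappa)$ for all $y\ge0$.
\end{proof}

\subsection{The mean number of crossings}

Let $I=[b,b+H)$. A \emph{downcrossing} of $I$ is a piece of path that starts in $[b+H,\infty)$, ends in $(-\infty,b)$, and lies in $I$ in between. The next lemma gives a condition under which downcrossings are, up to a constant, no more frequent than single jumps over $I$. Let $\xi_\ell=\inf\{t\ge1:X_{t-1}-X_t>\ell\}$.

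\begin{lemma}\label{l3}
Let $A\subset I$ with $|A|\ge\delta H$, $\delta>0$. Suppose that there are $M,\gamma>0$ such that, for all $y\in I$ and all integers $\ell,n\ge1$,
\begin{equation}\label{hyp}
E_y\#\{t<\tau_I\wedge\xi_\ell:\ |A\cap(X_t,y]|\ge n\}\le MH^\alpha e^{-\gamma n/\ell}.
\end{equation}
Take any starting point and any stopping time $S$, and let $g(x)=E\#\{t<S:X_t=x\}$. Then the mean number of downcrossings of $I$ completed by time $S$ is at most
\begin{equation}\label{cross}
C\sum_{x\ge b}g(x)\,(H+x-b)^{-\alpha},\qquad C=C(\alpha,C_0,\delta,M,\gamma).
\end{equation}
If $A$ consists of $(a,b+H)$-gates, then \eqref{hyp} holds with $\gamma=a$ and $M=M(\alpha,c_0)$.
\end{lemma}

\begin{proof}
We begin with the last assertion. To get past $n$ points of $A$ before $\xi_\ell$, the walk needs at least $n/\ell$ passages. So \eqref{hyp} follows from parts (iii) and (i) of Lemma \ref{l1}.

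Now put $\theta=(\delta/16)^2$. Suppose that a downcrossing contains a left step longer than $\theta H$. This step starts at some $x\ge b$ and lands below $b+H$. Its length therefore exceeds
\[
\max(\theta H,\,x-b-H)\ge\tfrac{\theta}{4}(H+x-b).
\]
By (U), the mean number of such steps is bounded by \eqref{cross}.

Consider a downcrossing with no such step. All its steps start in $[b,b+2H)$. Give a left step the \emph{size} $\ell\in\{1,2,4,\ldots\}$ if its length lies in $[\ell,2\ell)$, and give all other steps size $0$. \emph{Mark} a step if its size is strictly larger than the sizes of all earlier steps of the downcrossing, or strictly larger than those of all later steps. The first and last steps are left steps and are marked. So marked steps have positive size, and at most two have any given size.

Label the stretch of path between two consecutive marked steps by the smaller of their sizes. The marked sizes first increase and then decrease. Hence each label occurs at most twice, and all left steps within a stretch labelled $\ell$ are shorter than $2\ell$.

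Say that a step or a stretch from $x$ to $x'$ \emph{covers} $(x',x]$. Every point of $A$ is covered by a marked step or by a stretch. Suppose that each stretch labelled $\ell$ covered fewer than $\sqrt{H\ell}$ points of $A$. Summing over the powers of two $\ell\le\theta H$, we would get
\[
|A|\le\sum_\ell\big(4\ell+2\sqrt{H\ell}\big)\le8\theta H+7\sqrt\theta\,H<\delta H,
\]
which is false. So for some $\ell$ the downcrossing contains, in succession:
\begin{itemize}
\item a left step of length at least $\ell$, from $[b,b+2H)$ to some $y\in I$;
\item a path in $I$, with no left step longer than $2\ell$, from $y$ to a point $y'$ with $|A\cap(y',y]|\ge\sqrt{H\ell}$;
\item another left step of length at least $\ell$.
\end{itemize}
By the Markov property, (U) and \eqref{hyp}, the mean number of such patterns that begin before $S$ is at most
\[
\sum_{x\in[b,b+2H)}g(x)\cdot C_0\ell^{-\alpha}\cdot MH^\alpha e^{-\frac\gamma2\sqrt{H/\ell}}\cdot C_0\ell^{-\alpha}.
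\]
Distinct downcrossings use disjoint sets of steps. Moreover $\sum_\ell(H/\ell)^{2\alpha}e^{-\frac\gamma2\sqrt{H/\ell}}$, taken over the powers of two $\ell\le H$, is bounded uniformly in $H$. This proves \eqref{cross}.
\end{proof}

\subsection{From one scale to the next}

Fix $H$ and let $B_i=[iH,(i+1)H)$. Put
\[
A_i=\{z\in B_i:\ q(z,(i+2)H)\ge a\}.
\]
We call $B_i$ \emph{$(a,\delta,\eta)$-good} if $|A_i|\ge\delta H$ and $A_i$ meets every subinterval of $B_i$ of length $\eta H$. Here $\eta H$ will always be a positive integer. Goodness of $B_i$ depends only on the environment in $B_i\cup B_{i+1}$.

The following deterministic lemma extends the range of the gates, even across a defect.

\begin{lemma}\label{l4}
For each $a_*>0$ there are $\eta_*,C_*>0$, depending only on $a_*,\alpha,c_0,C_0$, with the following property. Let $a\ge a_*$, $\delta\ge1/2$ and $\eta\le\eta_*$. Suppose that $B_0,\ldots,B_m$ are $(a,\delta,\eta)$-good, except possibly for $B_d$ and $B_{d+1}$. Then for $0\le i\le m-2$ and $z\in A_i$,
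\[
q(z,mH)\ge a-C_*\big(\eta^{\alpha-1}+(1+|i-d|)^{-\alpha}\big).
\]
If all the blocks are good, the last term can be omitted.
\end{lemma}

\begin{proof}
Start the walk anywhere in $[0,mH)$ and let $S=\tau_{[0,mH)}$. For $i\ge0$, let $H^\alpha t_i$ be the mean time spent in $B_i$ before $S$, and let $n_i$ be the mean number of downcrossings of $B_i$ by time $S$. These numbers are finite, and they vanish for $i\ge m$. By Lemma \ref{l3},
\begin{equation}\label{sys1}
n_i\le C\sum_{k\ge i}t_k\,(1+k-i)^{-\alpha},\qquad i\notin\{d,d+1\}.
\end{equation}

To bound $t_k$, take $j>k$. Split the visits to $B_k$ into sojourns. A sojourn begins with a visit to $B_k$ and ends when the walk next enters $[(j+1)H,\infty)$. Between the beginnings of two sojourns there is a downcrossing of $B_j$. So the mean number of sojourns that begin before $S$ is at most $1+n_j$.

If $B_k$ and $B_{k+1}$ are good, take $j=k+1$. The points of $A_k\cup A_{k+1}$ are $(a,(k+2)H)$-gates. The block $B_k$ is covered by intervals $[z-u,z)$, with $z$ such a gate and $u\le2\eta H$, whose total length is at most $2H$. By Lemma \ref{l1}(ii), a sojourn spends mean time at most $C\eta^{\alpha-1}H^\alpha$ in $B_k$. If $|k-d|\le1$, take $j=d+2$ and use Lemma \ref{l1}(i) instead. We obtain
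\begin{equation}\label{sys2}
t_k\le\begin{cases}C\eta^{\alpha-1}(1+n_{k+1}),&|k-d|>1,\\ C(1+n_{d+2}),&|k-d|\le1.\end{cases}
\end{equation}

We solve these inequalities using $\sum_ju_j<\infty$ for $u_j=(1+j)^{-\alpha}$. First, $n'=\max_{i\ge d+2}n_i$ satisfies $n'\le C\eta^{\alpha-1}(1+n')$. So $n'\le1$ if $\eta_*$ is small, and then $t_k\le C$ for $|k-d|\le1$. Next let $n''=\max_{i\notin\{d,d+1\}}n_i$. For $i\notin\{d,d+1\}$,
\[
n_i\le C\eta^{\alpha-1}(1+n'')+C(1+|i-d|)^{-\alpha}.
\]
If $\eta_*$ is small this gives $n''\le C$, and hence
\begin{equation}\label{sys3}
n_i\le C\big(\eta^{\alpha-1}+(1+|i-d|)^{-\alpha}\big),\qquad i\notin\{d,d+1\}.
\end{equation}
If all the blocks are good, the argument for $n'$ gives $n_i\le C\eta^{\alpha-1}$ for every $i$.

Let $z\in A_i$ and start from $y\in[z,mH)$. If $\sigma_z^-<\sigma^+_{mH}$, then either $\sigma_z^-<\sigma^+_{(i+2)H}$, or $B_{i+1}$ is downcrossed by time $S$. Thus $P_y(\sigma_z^-<\sigma^+_{mH})\le1-a+n_{i+1}$, and \eqref{sys3} applies unless $i+1\in\{d,d+1\}$. In that case the assertion is trivial for $C_*\ge2^\alpha$.
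\end{proof}

\begin{lemma}\label{l5}
For each $a\in(0,1/2)$ there is a power of two $k_0=k_0(a,\alpha,c_0,C_0)$ with the following property. Suppose that, for some multiple $H$ of $k_0$,
\begin{equation}\label{crit}
\PP\big([0,H)\text{ is not }(2a,\tfrac34,\tfrac8{k_0})\text{-good}\big)<\frac1{400k_0^4}.
\end{equation}
Then $\EE\Gamma_a^p<\infty$ for all $p<\infty$.
\end{lemma}

\begin{proof}
Take $\eta_*,C_*$ from Lemma \ref{l4} with $a_*=a$. Put $H_0=H$, $a_0=2a$, $\delta_0=3/4$, and
\begin{gather*}
k_j=2^jk_0,\qquad H_{j+1}=k_j^2H_j,\qquad \eta_j=8/k_j,\\
\delta_{j+1}=\delta_j-3/k_j,\qquad a_{j+1}=a_j-C_*(\eta_j^{\alpha-1}+k_j^{-\alpha}).
\end{gather*}
Choose $k_0$ so large that $a_j\ge a$, $\delta_j\ge1/2$ and $\eta_j\le\eta_*$ for all $j$. Call a block of length $H_j$ good if it is $(a_j,\delta_j,\eta_j)$-good, and bad otherwise. Let $p_j$ be the probability that it is bad.

Let $m=2k_j^2$, and consider the blocks $B_0,\ldots,B_m$ of length $H_j$. Suppose that the bad ones have indices in $\{d,d+1\}$ for some $d$. Keep the blocks with $i<k_j^2$ and $|i-d|>k_j$. By Lemma \ref{l4}, for each kept block the points of $A_i$ are $(a_{j+1},2H_{j+1})$-gates. Their total number is at least
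\[
(k_j^2-2k_j-1)\delta_jH_j\ge\delta_{j+1}H_{j+1}.
\]
Also, every subinterval of $[0,H_{j+1})$ of length $\eta_{j+1}H_{j+1}=4k_jH_j$ contains a kept block. So $[0,H_{j+1})$ is good.

Therefore, if $[0,H_{j+1})$ is bad, two of $B_0,\ldots,B_m$ are bad and their indices differ by at least $2$. For a fixed pair these events are independent, so $p_{j+1}\le9k_j^4p_j^2$. The numbers $\tilde p_j=144k_j^4p_j$ then satisfy $\tilde p_{j+1}\le\tilde p_j^{\,2}$, and $\tilde p_0\le e^{-1}$ by \eqref{crit}. Hence $\tilde p_j\le\exp(-2^j)$.

With probability at least $1-\sum_{i\ge j}3k_i^2p_i\ge1-\exp(-2^j)$, at every level $i\ge j$ all of the blocks $B_0,\ldots,B_{2k_i^2}$ are good. On this event choose $z\in[0,H_j)$ with $q(z,2H_j)\ge a_j$. Repeated use of the last assertion of Lemma \ref{l4} gives $q(z,2H_i)\ge a_i$ for all $i\ge j$. So $q(z,\infty)\ge a$, and
\[
\PP(\Gamma_a\ge H_j)\le\exp(-2^j).
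\]
Since $\log H_{j+1}=O(j^2)$, all moments of $\Gamma_a$ are finite.
\end{proof}

\noindent{\it Proof of Proposition \ref{p2}.}
By Lemma \ref{l2} we can choose $a>0$ with $\PP(q(0,\infty)\ge3a)>9/10$. Take $k_0$ from Lemma \ref{l5}, and cut $[0,H)$ into $k_0$ equal intervals. By the ergodic theorem, with probability tending to one as $H\to\infty$, at least three quarters of the points of each interval are $(3a,\infty)$-gates. Therefore
\begin{equation}\label{start}
\PP\big([0,H)\text{ is }(3a,\tfrac34,\tfrac8{k_0})\text{-good}\big)\longrightarrow1 .
\end{equation}
So \eqref{crit} holds for large $H$, and Lemma \ref{l5} applies. \qed

\section{Proof of Theorem \ref{t2}}\label{s3}

We now assume (P). All results of Section \ref{s2} then hold also with left and right exchanged. In the mirror form of Lemma \ref{l3}, $\xi_\ell$ refers to right steps, $(X_t,y]$ is replaced by $[y,X_t)$, and we count \emph{upcrossings}. Its conclusion implies
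\begin{equation}\label{up}
P\big((b-H,b]\text{ is upcrossed by time }S\big)\le CH^{-\alpha}E\#\{t<S:X_t\le b\}.
\end{equation}

\subsection{From negative speed to positive recurrence}

\begin{lemma}\label{l6}
Suppose that $X_n\to-\infty$, $\bP$-a.s. Then for almost every $\omega$ the walk $Y$ is positive recurrent, and
\begin{equation}\label{local}
\pi(x)\le C(\omega)\,x^{-\alpha}G_x,\qquad x\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Start $X$ at $0$. Let $S=\inf\{t\ge1:X_t\le0\}$ and $\mu(x)=E_0\#\{t<S:X_t=x\}$. Then $\mu$ is the occupation measure of an excursion of $Y$ from $0$.

By the mirror form of Lemma \ref{l2}, the mirrored $(a,\infty)$-gates have positive density for some $a>0$. So for almost every $\omega$ and all large $R$, \eqref{up} applies to $(0,R]$. To visit $x>R$ the walk must upcross this interval. Hence
\begin{equation}\label{mu}
\mu(x)\le CR^{-\alpha}\mu[0,R]\,G_x,\qquad x>R.
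\end{equation}
By Theorem \ref{t1}(ii) and the ergodic theorem, $\sum_{R<x\le2R}G_x\le CR$ for large $R$. Thus
\[
\mu[0,2R]\le(1+CR^{1-\alpha})\,\mu[0,R].
\]
Since $\alpha>1$, iteration shows that $\mu$ is finite. So $Y$ is positive recurrent and $\pi$ is a multiple of $\mu$. Taking $R=x-1$ in \eqref{mu} gives \eqref{local}.
\end{proof}

\subsection{From positive recurrence to directional transience}

\begin{lemma}\label{l7}
If $Y$ is positive recurrent with positive $\PP$-probability, then $X_n\to-\infty$, $\bP$-a.s.
\end{lemma}

\begin{proof}
Let
\[
m_z=\sum_{k\ge1}k^{-1-\alpha}E_{z+k}\,\sigma^-_{z+1}.
\]
By (P), positive recurrence implies $m_0<\infty$. So for some $K$ the set $A=\{z:m_z\le K\}$ has positive density almost surely.

We check the mirror form of \eqref{hyp} for $A\cap I$, where $I$ is any interval of length $H$. Start from $y\in I$, and let $g$ be the mean occupation measure before $\tau_I\wedge\xi_\ell$. Let $z\in A$ with $z\ge y$. Before $\xi_\ell$, every stay in $(z,\infty)$ begins with a step from $(z-\ell,z]$. Hence
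\[
g(z,\infty)\le\sum_{x\in(z-\ell,z]}g(x)\sum_{k\ge1}\omega_x(z+k-x)\,E_{z+k}\sigma^-_{z+1}\le C_1K\,g(z-\ell,z].
\]
This means that $g(z,\infty)\le\lambda\,g(z-\ell,\infty)$, where $\lambda=C_1K/(1+C_1K)<1$. Let $z_1<z_2<\cdots$ be the points of $A\cap[y,\infty)$. Since $z_{j+\ell}-\ell\ge z_j$, iteration and Lemma \ref{l1}(i) give
\[
g(z_n,\infty)\le\lambda^{n/\ell-1}E_y\tau_I\le CH^\alpha\lambda^{n/\ell-1}.
\]
This is the required bound.

Next let $R$ range over the powers of two, and put
\[
U_R=R^{-1-\alpha}\sum_{5R\le k<6R}E_k\,\tau_{(k-4R,k+4R)} .
\]
These variables are uniformly bounded by Lemma \ref{l1}(i), and $\sum_RU_R\le6^{1+\alpha}m_0$. The variable $U_R$ depends only on the environment in $(R,10R)$, so the $U_R$ fall into four sequences of independent variables. If a series of independent, uniformly bounded, nonnegative variables converges with positive probability, then the series of their means converges. Writing $S_R=\tau_{(-4R,4R)}$, we get
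\[
\sum_RR^{-\alpha}\,\EE E_0S_R=\sum_R\EE U_R<\infty .
\]

For almost every $\omega$, therefore, $\sum_RR^{-\alpha}E_0S_R<\infty$. Also, \eqref{up} applies to $(0,R]$ and to $(-R,-R/2]$ for all large $R$. By the Borel--Cantelli lemma, $P_0$-a.s.\ for all large $R$ neither interval is upcrossed by time $S_R$. The walk then leaves $(-4R,4R)$ on the left. Moreover, after entering $(-\infty,-R]$ it stays in $(-\infty,-R/2]$ until it enters $(-\infty,-4R]$. Hence $X_n\to-\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

\begin{proof}
If $\bP(\inf X_n>-\infty)>0$, Theorem \ref{t1} gives $v>0$. By Lemma \ref{l2}, $P_1(\sigma_1^-=\infty)>0$ a.s., so $Y$ is transient. If $\bP(\sup X_n<\infty)>0$, the mirror form of Theorem \ref{t1} gives $v<0$, and $Y$ is positive recurrent by Lemma \ref{l6}. In the remaining case $X$ oscillates almost surely, from every starting point. Then $Y$ is recurrent, and it is null recurrent by Lemma \ref{l7}.

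It remains to prove \eqref{tail} in case (a). By \eqref{local} and the ergodic theorem,
\begin{equation}\label{rough}
\pi[n,\infty)=O(n^{1-\alpha}),\qquad\max_{x\ge n}\pi(x)=o(n^{1-\alpha}).
\end{equation}
Let $d(x)=\sum_kk\,\omega_x(k)$, which is bounded, and let
\[
F(n)=\sum_{x\ge0}\pi(x)\sum_k(k-n)^+\omega_x(k).
\]
By (P), $F(n)\asymp n^{1-\alpha}$. We compute $\sum_{x\ge n}\pi(x)d(x)$ in two ways.

Let $Y$ be stationary, and put $f(x)=(x-n)^+$. The variable $f(Y_1)-f(Y_0)$ is integrable. It has mean zero, as one sees by truncating $f$ and using dominated convergence. Thus
\begin{align*}
-\sum_{x\ge n}\pi(x)d(x)={}&\sum_{x<n}\pi(x)\sum_k(x+k-n)^+\omega_x(k)\\
&+\sum_{x\ge n}\pi(x)\sum_k(n-x-k)^+\omega_x(k).
\end{align*}
Each inner sum is at most $C(1+|x-n|)^{1-\alpha}$. For fixed $K$, split the range $x\ge n/2$ according to whether $|x-n|\le K$. By \eqref{rough}, this range contributes at most $o(n^{1-\alpha})+C(\omega)K^{1-\alpha}n^{1-\alpha}$. As $K$ is arbitrary, its contribution is $o(n^{1-\alpha})$. So is its contribution to $F(n)$.

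For $x<n/2$, replacing $(x+k-n)^+$ by $(k-n)^+$ changes the inner sum by at most $Cxn^{-\alpha}$. Since $\sum_{x<n/2}x\pi(x)=o(n)$, we conclude that
\begin{equation}\label{one}
\sum_{x\ge n}\pi(x)d(x)=-F(n)+o(n^{1-\alpha}).
\end{equation}

For the second computation, let $J_n$ be the stationary probability of $\{Y_0<n\le Y_1\}$. It equals that of $\{Y_1<n\le Y_0\}$. By \eqref{rough},
\[
J_n\le C\sum_{x<n}\pi(x)(n-x)^{-\alpha}=o(n^{1-\alpha}).
\]
Let $Q$ be the transition operator of $X$. The transitions of $X$ and $Y$ within $[n,\infty)$ agree, so for bounded $h$ stationarity gives
\[
\Big|\sum_{x\ge n}\pi(x)\big(Qh(x)-h(x)\big)\Big|\le2\|h\|_\infty J_n .
\]
For fixed $m$ we may therefore replace $d$ in \eqref{one} by
\[
d_m(x)=\frac1m\sum_{j<m}Q^jd(x)=\frac1mE_x(X_m-x).
\]
By \eqref{local} and the ergodic theorem on the intervals $[2^jn,2^{j+1}n)$,
\[
\limsup_{n\to\infty}n^{\alpha-1}\sum_{x\ge n}\pi(x)|d_m(x)-v|\le C(\omega)\,\EE\big[G_0\,|d_m(0)-v|\big].
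\]
The variables $X_m/m$ converge to $v$, and by (U) they are bounded in $L^p(P_0)$ for $1<p<\alpha$. So $d_m(0)\to v$ almost surely and boundedly, and the right side tends to $0$ as $m\to\infty$. Together with \eqref{one}, this gives $v\,\pi[n,\infty)=-F(n)+o(n^{1-\alpha})$, which is \eqref{tail}.
\end{proof}

\subsection{Proof of Corollary \ref{c1}}

By symmetry we may work with $D'$ in place of $D$.

For finite $r$, the number $q(z,r)$ is a continuous function of $(\omega_x)_{z\le x<r}$, since exit probabilities solve a finite nonsingular linear system. Let $\nu\in D'$. By \eqref{start}, there are $a$ and $H$ such that $[0,H)$ is $(3a,\frac34,\frac8{k_0})$-good with probability greater than $1-(400k_0^4)^{-1}$. That event lies in the interior of the event that $[0,H)$ is $(2a,\frac34,\frac8{k_0})$-good. Hence \eqref{crit} holds for all laws near $\nu$; recall that $k_0$ does not depend on the law. For these laws $(a,\infty)$-gates exist by Lemma \ref{l5}, so they belong to $D'$ by Theorem \ref{t1}. Thus $D'$ and $D$ are open. They are disjoint, so their boundaries lie in $L$.

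We next show that on $D'$,
\begin{equation}\label{beta}
\beta\ge c\,v^{(\alpha+1)/(\alpha-1)},
\end{equation}
with $c$ independent of the law. The counting argument is in the spirit of \cite{Ze}.

Let $t_1<t_2<\cdots$ be the times $t$ such that $X_u>X_t$ for all $u>t$, and let $N=\#\{i:t_i<n\}$. Since $X_{t_{i+1}}\le X_{t_i+1}$, for every $b\ge1$ we have
\[
X_{t_{N+1}}-X_{t_1}\le bN+\sum_{t<n}(X_{t+1}-X_t)1_{\{X_{t+1}-X_t>b\}} .
\]
The left side is at least $(v-o(1))n$, and the last sum has mean at most $Cnb^{1-\alpha}$. We may take $C$ larger than all possible speeds. Put $b=(2C/v)^{1/(\alpha-1)}$. Fatou's lemma then gives $\liminf\bE N/n\ge v/(2b)$.

On the other hand, the sites $X_{t_1},\ldots,X_{t_N}$ are distinct, and at most $n/K$ of them are visited more than $K$ times. The mean number of them outside $[0,2vn]$ is $o(n)$. If $x$ is one of them and is visited at most $K$ times, then after one of its first $K$ visits the walk never goes below $x$. This has annealed probability at most $K\beta$. Hence
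\[
\frac v{2b}\le\frac1K+2vK\beta .
\]
Choosing $K=\lceil4b/v\rceil$ gives $\beta\ge1/(8bK)$, which proves \eqref{beta}.

Finally, $\beta=\inf_r\bP(\sigma_r^+<\sigma_0^-)$ is an infimum of continuous functions of the law, so it is upper semicontinuous. By Theorem \ref{t1} it vanishes outside $D'$. If $\nu_j\in D'$ and $\nu_j\to\nu\notin D'$, then $\beta(\nu_j)\to0$, and \eqref{beta} gives $v(\nu_j)\to0$. \qed

\end{document}
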